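\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\fin}{\hfill{\small$\Box$}\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\noindent
\textbf{\LARGE Densities of the limiting distributions for explosive PAR(1) time series: absolute regularity versus strong mixing}

\bigskip\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\textbf{Abstract:}
In an explosive periodic autoregression of order 1 and period $P$, the scaled least squares errors and the Wald statistic converge in distribution to nonlinear functions of discounted sums of the innovation. These sums are often singular. Assume that the initial value is fixed and that the innovation is centered, square integrable, discrete and absolutely regular, with an arbitrarily slow mixing rate. We prove that the joint limit of $k$ linear combinations of the errors has a density when the underlying sum in $\R^{k+1}$ has Hausdorff dimension larger than $k$. It is singular when this dimension is smaller than $k$. For $P=2$ the limit of the Wald statistic obeys the same dichotomy, with critical dimension 1. The latter result fails under strong mixing: we construct a three-valued strongly mixing innovation for which the dimension is as close to 2 as we wish and the limit of the Wald statistic is singular. The positive results follow from a criterion of absolute continuity for smooth images of stationary discounted series. The critical dimensions are not treated.

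\bigskip\noindent
\textbf{M.S.C. 2020:} 62M10, 60G30, 60G10, 28A80.

\section{Introduction}

No invariance principle holds for an explosive autoregression. Since White (1958) and Anderson (1959) it has been known that the scaled error of the least squares estimator (LSE) converges to a ratio of two discounted sums, one built from the last innovations and the other from the first ones. Dehay (2015) extended this to periodic autoregressive models of order 1 (PAR(1)) with a strongly mixing innovation. A notable feature of his theorem is that it needs no mixing rate. Blumensaat (2026) gives related results for constant coefficients.

These theorems represent the limit but do not say what kind of distribution it is. For a Gaussian innovation and a zero initial value it is a Cauchy law. For a discrete innovation, the numerator and the denominator may both live on Cantor sets of length zero, and even the existence of a density is unclear. The same question arises for the Wald statistic, whose limit in the periodic model is the squared norm of a vector of discounted sums.

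In geometric terms, the limit of the LSE is a radial projection of a fractal measure and the limit of the Wald statistic is a pinned distance measure. In both cases the model prescribes the center, so theorems valid for most centers (Orponen 2019) do not apply. Hochman and Shmerkin (2012) bound from below the dimension of smooth images of many dynamically defined measures, but full dimension does not give a density. Yu (2023, Conjecture 1.3) conjectured that radial projections of missing digits measures on $\R^d$ of dimension larger than $d-1$ are absolutely continuous, and proved this under stronger Fourier conditions. Banaji and Yu (2025) showed that the arithmetic product of two self-similar sets of dimension larger than $0.765\ldots$ has positive length. For linear projections and convolutions of self-similar or self-conformal measures see Shmerkin and Solomyak (2016), Algom et al.\ (2026) and Jin and Sahlsten (2026). We know of no result on absolute continuity for a prescribed nonlinear map that allows the digits to mix arbitrarily slowly.

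Here we show that no rate is needed, but that the type of mixing matters. For a discrete absolutely regular innovation, the dimension decides whether the limit of the LSE has a density, except at one critical value (Theorem~\ref{th:lse}). The same holds for the Wald statistic when $P=2$ (Theorem~\ref{th:wald}). Under strong mixing alone the statement for the Wald statistic is false, even for a three-valued innovation (Theorem~\ref{th:counter}). We do not know whether such an example exists for the LSE itself.

Several tools are classical. We linearize a map on small pieces of a measure, as Kaufman (1984) and Banaji and Yu (2025) do; Fournier and Printems (2010) use a similar device for stochastic equations. We average Fourier transforms over directions as in Falconer (1982). Yu (2023) already passes from the dimension of a radial projection to its absolute continuity. We conclude by a martingale argument in the manner of Kakutani (1948) and Kabanov et al.\ (1977). The new difficulty is that, without a rate, the errors due to dependence need not be summable over the scales. We cut the series at many places at once and forget only the remote dependence across each cut. The squared Hellinger errors then telescope. The counterexample rests on a different idea, a 3-adic constraint that strong mixing does not detect.

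Section~\ref{s:back} describes the model and the dependence conditions. Section~\ref{s:gen} states the general criterion. Sections~\ref{s:lse} and~\ref{s:wald} treat the LSE and the Wald statistic, and Section~\ref{s:ex} gives examples. The proofs are in the Appendix.

\section{Background: PAR(1) time series and dependence}\label{s:back}

Let
$$X_t=a_tX_{t-1}+u_t,\qquad t\ge1,$$
where $\{a_t\}$ is a real sequence with period $P$. Put $A_s^r=\prod_{j=s}^ra_j$, an empty product being 1, and assume that $\phi=A_1^P$ satisfies $|\phi|>1$. The innovation is centered and square integrable. The blocks $\bu_j=(u_{jP+1},\dots,u_{jP+P})$ form a strictly stationary sequence, which we index by $\Z$. With an independent copy $\{\bu_j'\}$, set
$$\zeta=\sum_{j\ge0}\phi^{-j-1}\sum_{s=1}^PA_{s+1}^Pu_{jP+s},\qquad
\zeta^*=(\zeta_1^*,\dots,\zeta_P^*)=\sum_{j\ge1}\phi^{-j}\bu'_{-j}.$$
Throughout, $X_0$ is a constant such that $\Prob[X_0+\zeta=0]=0$.

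For a stationary sequence $\{\xi_j\}$, compare the joint law of $(\xi_j)_{j\le0}$ and $(\xi_j)_{j\ge n}$ with the product of their laws. Let $\alpha(n)$ be the supremum of the absolute difference over measurable rectangles, and $\beta(n)$ the supremum over all measurable sets. The sequence is \emph{strongly mixing} if $\alpha(n)\to0$ and \emph{absolutely regular} if $\beta(n)\to0$ (see Bradley 2005). We use two conditions.

\medskip\noindent
(\textbf{M})\quad \emph{The sequence is strongly mixing.}

\smallskip\noindent
(\textbf{AC})\quad \emph{The joint law of $(\xi_j)_{j\le0}$ and $(\xi_j)_{j\ge1}$ is absolutely continuous with respect to the product of their laws.}

\medskip
We say that the innovation has one of these properties when $\{\bu_j\}$ has it. Independent blocks satisfy both, whatever their distribution. The following fact goes back to Ledrappier (1976); we include a short proof.

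\begin{proposition}\label{p:ac}
A stationary absolutely regular sequence with values in a countable set satisfies {\rm(\textbf{M})} and {\rm(\textbf{AC})}.
\end{proposition}

For a random vector $Z$, let $\dim Z$ be the infimum of the Hausdorff dimensions of the Borel sets that contain $Z$ almost surely. ``Singular'' always refers to Lebesgue measure.

\section{Smooth images of discounted series}\label{s:gen}

In this section $\{\xi_j\}$ is a stationary, ergodic, square integrable sequence in $\R^d$ that satisfies (\textbf{AC}), and $|\phi|>1$. Let $m$ be the law of $Z=\sum_{j\ge1}\phi^{-j}\xi_j$ and assume that $D=\dim Z>0$.

Let $O\subset\R^d$ be open, and let $F:O\to\R^k$ be a $C^2$ map whose Jacobian matrix $F'(z)$ has rank $k$ everywhere. Write $V(z)\subset\R^d$ for the span of the rows of $F'(z)$. The next condition, with a parameter $\kappa\ge0$, measures how much $V(z)$ varies. It always holds for $\kappa=0$.

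\medskip\noindent
(\textbf{T}$_\kappa$)\quad \emph{The measure $m|_O$ is carried by countably many compact sets $K\subset O$ such that, for all unit vectors $e$ and all $r>0$,}
$$m\{z\in K:\dist(e,V(z))\le r\}\le C_K\,r^\kappa .$$

\begin{theorem}\label{th:gen}
Under the assumptions of this section and {\rm(\textbf{T}$_\kappa$)}:

{\rm(i)} if $D+\kappa>d$, the image of $m|_O$ by $F$ is absolutely continuous;

{\rm(ii)} if $D+\kappa\le d$, this image vanishes on every Borel set of Hausdorff dimension smaller than $k+D+\kappa-d$.
\end{theorem}

For a radial projection, $V(z)$ is determined by $F(z)$, and part (ii) improves its own hypothesis. This leads to the following result.

\begin{proposition}\label{p:radial}
Under the assumptions of this section, let $d\ge2$ and $x\in\R^d$.

{\rm(a)} If $D>d-1$, then $(Z-x)/|Z-x|$ has a density on the unit sphere.

{\rm(b)} If $D>\min\{d-1,(d+1)/2\}$, then $|Z-x|^2$ has a density.
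\end{proposition}

\noindent\textbf{Remarks}

\smallskip\noindent
1) No separation is assumed: different sequences may give the same sum $Z$. No integrability condition is imposed on the density in (\textbf{AC}).

\smallskip\noindent
2) For independent digits in a single integer base, part (a) gives the first level of Conjecture 1.3 of Yu (2023), in every dimension $d$.

\section{Least squares estimators of the coefficients}\label{s:lse}

Given $X_0,\dots,X_{nP}$, the LSE of $a_r$ is $\widehat a_r=a_r+C_n^{(r)}/B_n^{(r)}$, where
$$B_n^{(r)}=\sum_{j=0}^{n-1}X_{jP+r-1}^2,\qquad C_n^{(r)}=\sum_{j=0}^{n-1}X_{jP+r-1}u_{jP+r}.$$
Under (\textbf{M}), Dehay (2015, Theorem 1 and its proof) shows that, jointly in $r=1,\dots,P$,
\begin{equation}\label{e:dehay}
\big(\phi^{-2n}B_n^{(r)},\phi^{-n}C_n^{(r)}\big)\Longrightarrow
\Big(\frac{(A_1^{r-1})^2(X_0+\zeta)^2}{\phi^2-1},\;A_1^{r-1}(X_0+\zeta)\zeta_r^*\Big).
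\end{equation}
Hence $\phi^n(\widehat a-a)\Rightarrow\eta/(X_0+\zeta)$, where $\eta_r=(\phi^2-1)\zeta_r^*/A_1^{r-1}$.

\begin{theorem}\label{th:lse}
Assume that the innovation is discrete and absolutely regular or, more generally, that it satisfies {\rm(\textbf{M})} and {\rm(\textbf{AC})}. Let $T$ be a $k\times P$ matrix. The limiting distribution of $\phi^nT(\widehat a-a)$ has a density on $\R^k$ if $\dim(\zeta,T\eta)>k$. It is singular if $\dim(\zeta,T\eta)<k$.
\end{theorem}

The choice $T=I$ gives the joint limit of the $P$ estimators. By the delta method, the row vector $T=(\phi/a_r)_r$ gives the limit for the estimator $\prod_r\widehat a_r$ of $\phi$. By independence, $\dim(\zeta,T\eta)\ge\dim\zeta+\dim T\eta$. So the limit for $\widehat a_r$ has a density as soon as $\dim\zeta+\dim\zeta_r^*>1$.

\section{The Wald statistic}\label{s:wald}

Confidence ellipsoids for the coefficients are based on
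$$W_n=\sum_{r=1}^PB_n^{(r)}(\widehat a_r-a_r)^2 .$$
When the seasons have a common variance $\sigma^2$, the usual Wald statistic is $W_n/\sigma^2$. By (\ref{e:dehay}), $W_n\Rightarrow W=(\phi^2-1)|\zeta^*|^2$. For Gaussian white noise, $W/\sigma^2$ has the $\chi_P^2$ distribution.

\begin{theorem}\label{th:wald}
Let $P\ge2$ and let the innovation be as in Theorem~\ref{th:lse}. Then $W$ has a density if $\dim\zeta^*>\min\{P-1,(P+1)/2\}$, and $W$ is singular if $\dim\zeta^*<1$. For $P=2$ both bounds equal $1$.
\end{theorem}

Absolute regularity cannot be replaced here by strong mixing.

\begin{theorem}\label{th:counter}
Let $P=2$, $\phi=3$ and $\varepsilon>0$. There is a centered, periodically distributed, strongly mixing innovation with values in $\{-1,0,1\}$, and with the same variance in both seasons, such that $\dim\zeta^*\ge2-\varepsilon$ and $W$ is singular.
\end{theorem}

Strongly mixing sequences that are not absolutely regular have long been known (see Bradley 2005). Theorems~\ref{th:wald} and~\ref{th:counter} show that the difference is visible in the limit of a standard test statistic.

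\section{Examples}\label{s:ex}

1) Let $P=1$ and $|\phi|>2$. Let the innovation be absolutely regular, with values $\pm1$ and entropy rate $h$. Two sign sequences that first differ at rank $n$ give sums at a distance of exact order $|\phi|^{-n}$. So the Shannon--McMillan--Breiman theorem gives $\dim(\zeta,\zeta^*)=2h/\log|\phi|$. The limit of the LSE therefore has a density if $|\phi|<e^{2h}$, and is singular if $|\phi|>e^{2h}$. In both cases $\zeta$ and $\zeta^*$ are singular.

\smallskip\noindent
2) Under the same assumptions with $P=2$, let $h$ be the entropy rate of $\{\bu_j\}$. Then $\dim\zeta^*=h/\log|\phi|$. So $W$ has a density if $|\phi|<e^h$, and is singular if $|\phi|>e^h$.

\smallskip\noindent
3) For a non-discrete innovation, (\textbf{AC}) cannot be dropped from Theorem~\ref{th:lse}, even if the blocks are 1-dependent. Let $I=\bigcup_{l\ge1}(l^3,l^3+l]$, and let $L\in[0,1]$ have binary digits that vanish on $I$ and are fair and independent elsewhere. Since $I$ has density zero, $\dim L=1$. Let $G_j,G_j'$ be independent copies of $\pm e^L$, with fair signs. Take $P=2$, $X_0=0$ and
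$$u_{2j+1}=G_j-\phi^{-1}G_{j-1},\qquad a_2u_{2j+1}+u_{2j+2}=\phi G_j'-G_{j+1}' .$$
Both sums telescope: $\zeta=G_0'$, and $\phi\zeta_1^*$ has the law of $G_0$. Thus $\dim(\zeta,\zeta_1^*)=2$. However, for every $l$ the variable $\log|\phi\zeta_1^*/\zeta|$ lies within $2^{-l^3-l}$ of $2^{-l^3}\Z$. So the limit for $\widehat a_1$ is singular.

\section*{Conclusion}

For a discrete absolutely regular innovation, the Hausdorff dimension decides whether the limit of the LSE has a density, except at its critical value, and the mixing rate plays no role. For $P=2$ the same is true of the Wald statistic, and there strong mixing is not sufficient. Three questions remain open: the critical dimensions, the exact threshold for the Wald statistic when $P\ge3$, and the validity of Theorem~\ref{th:lse} for finite-valued strongly mixing innovations.

\section*{Appendix}

\subsubsection*{Proof of Proposition~\ref{p:ac}}

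Condition (\textbf{M}) holds because $\alpha\le\beta$. Write a trajectory as $(y,x,f)$, with $y=(\xi_j)_{j\le0}$, $x=(\xi_1,\dots,\xi_{n-1})$ and $f=(\xi_j)_{j\ge n}$. Let $p(x|f)$ be the conditional probability of the word $x$. Let $\mathcal N$ be a null set for the product of the laws of $y$ and $(x,f)$. As there are countably many words, the set
$$\mathcal N'=\{(y,f):(y,x,f)\in\mathcal N\mbox{ for some $x$ with }p(x|f)>0\}$$
is null for the product of the laws of $y$ and $f$. Almost surely the actual word satisfies $p(x|f)>0$. Hence $\Prob[\mathcal N]\le\Prob[\mathcal N']\le\beta(n)\to0$. \fin

\subsubsection*{Proof of Theorem~\ref{th:gen}}

We use two standard facts (Falconer 1997, Chapter 10). First, for $0<t<D$ there is a compact set $G$ such that $m(G)>0$ and
\begin{equation}\label{e:frost}
m(G\cap B(x,r))\le Cr^t\qquad\mbox{for all $x$ and $r$.}
\end{equation}
Second, if a finite measure vanishes on all sets of dimension smaller than $s$, then for $0<t<s$ it is carried by countably many compact sets on which it satisfies a bound of the form (\ref{e:frost}).

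Fix $t\in(0,D)$ and $G$ as in (\ref{e:frost}), and put $\gamma=d-t-\kappa$. In case (i) we choose $t$ so that $\gamma<0$. In case (ii) we have $\gamma>0$. Fix also one of the sets $K$ of (\textbf{T}$_\kappa$). It suffices to study the image of $m|_K$. Constants $C$ may depend on all fixed objects, but not on the scale.

\begin{lemma}\label{l:fourier}
For every measure $\nu\le m|_G$ and every $R\ge1$,
$$\int_K\int_{R\le|\omega|\le2R}\big|\widehat\nu(F'(z)^{\top}\omega)\big|^2\,d\omega\,m(dz)\le CR^{\gamma}.$$
\end{lemma}

\noindent\textbf{Proof.}
By (\ref{e:frost}), $\int_{|x|\le R}|\widehat\nu|^2\le CR^{d-t}$ (Mattila 2015, Section 3.8). Let $\varphi$ be a Schwartz function equal to 1 on $G$. Then $\widehat\nu=\widehat\nu*\widehat\varphi$, so $|\widehat\nu|^2\le C|\widehat\nu|^2*|\widehat\varphi|$. On $K$ the singular values of $F'$ are bounded away from 0 and $\infty$. Hence, for a suitable $C_1$ and any $A>0$,
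$$\int_{R\le|\omega|\le2R}|\widehat\varphi(F'(z)^\top\omega-x)|\,d\omega\le
\begin{cases}C_A(1+\dist(x,V(z)))^{-A},&R/C_1\le|x|\le C_1R,\\ C_A(R+|x|)^{-A},&\mbox{otherwise.}\end{cases}$$
Take $A>d+\kappa$. By (\textbf{T}$_\kappa$), the integral of the first bound over $K$ is at most $CR^{-\kappa}$. So the first region contributes at most $CR^{d-t-\kappa}$. The second contributes at most $CR^{d-A}\le CR^\gamma$. \fin

\noindent\emph{Scales and grids.} Put $b=|\phi|$. Fix $c\in(0,1/50]$ and let $n_i=\lfloor(1+c)^i\rfloor$. Let $\delta_i$ be the power of 2 in $(b^{-n_i}/2,b^{-n_i}]$. For $\theta\in[0,1]^k$, let $\mathcal D_i$ be the grid of half-open cubes of side $\delta_i$ with a vertex at $\theta$. For a finite measure $\rho$ on $\R^k$, let $\rho^{(i)}$ be the density that equals $\rho(I)/\delta_i^k$ on each $I\in\mathcal D_i$.

Write $h^2(\rho,\rho')=\int(\sqrt{d\rho}-\sqrt{d\rho'})^2$ for the squared Hellinger distance between finite measures. It is jointly convex, it is at most $\|\rho-\rho'\|_1$, and Markov kernels do not increase it. In case (i) set
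$$\Psi_i(\rho)=h^2(\rho^{(i+1)},\rho^{(i)}).$$
In case (ii) put $\gamma_c=\gamma(1+2c)+c$ and $\Lambda_i=b^{c\gamma_cn_i}$, and set
$$\Psi_i(\rho)=\sup_B\rho(B),$$
where $B$ runs over the unions of cubes of $\mathcal D_{i+1}$ that fill at most a fraction $1/\Lambda_i$ of each cube of $\mathcal D_i$.

In both cases $\Psi_i$ is convex and positively homogeneous, and $\Psi_i(\rho)\le2\rho(\R^k)$. The triangle inequality for $h$ in case (i), and the bound $|\sqrt{\rho(B)}-\sqrt{\rho'(B)}|\le h(\rho^{(i+1)},\rho'^{(i+1)})$ in case (ii), give
\begin{equation}\label{e:stab}
\Psi_i(\rho)\le2\Psi_i(\rho')+8h^2\big(\rho^{(i+1)},\rho'^{(i+1)}\big).
\end{equation}
Let $\overline\Psi_i$ be the mean of $\Psi_i$ over $\theta$. It is invariant under translations of $\rho$.

\begin{lemma}\label{l:kak}
Let $Y$ be a random vector in $\R^k$, and let $H_i$ be decreasing events with intersection $H$. Put $\rho_i=\Prob[Y\in\cdot\,,H_i]$ and $\rho=\Prob[Y\in\cdot\,,H]$, and assume that $\sum_i\overline\Psi_i(\rho_i)<\infty$. In case (i), $\rho$ is absolutely continuous. In case (ii), $\rho$ vanishes on sets of dimension smaller than $(k-\gamma_c)/(1+c)$.
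\end{lemma}

\noindent\textbf{Proof.}
Fix $\theta$ such that $\sum_i\Psi_i(\rho_i)<\infty$. Put $r_i=\rho_i^{(i+1)}(Y)/\rho_i^{(i)}(Y)$ on $H_i$ and $r_i=1$ elsewhere. Almost surely $0<r_i<\infty$. Let $i_0$ be the first index. Since $\rho\le\rho_{i+1}\le\rho_i$, on $H$ we have
\begin{equation}\label{e:prod}
\rho^{(i)}(Y)\le\rho_i^{(i)}(Y)\le\rho_{i_0}^{(i_0)}(Y)\prod_{i_0\le l<i}r_l .
\end{equation}

(i) Let $\mathcal G_i$ be generated by $H_{i_0},\dots,H_i$ and the cube of $\mathcal D_i$ that contains $Y$. The variable $y_i=1-r_i^{-1/2}$ is $\mathcal G_{i+1}$-measurable. For $I\in\mathcal D_i$,
$$\E[y_i;H_i,Y\in I]=\int_I\Big(\rho_i^{(i+1)}-\sqrt{\rho_i^{(i)}\rho_i^{(i+1)}}\Big)=\frac12\int_I\Big(\sqrt{\rho_i^{(i+1)}}-\sqrt{\rho_i^{(i)}}\Big)^2 .$$
Thus $\E[y_i|\mathcal G_i]$ is nonnegative, with mean $\Psi_i(\rho_i)/2$. Also $\E[y_i^2]\le\Psi_i(\rho_i)$. By the $L^2$ martingale convergence theorem, $\sum y_i$ converges almost surely, and so does $\sum y_i^2$. Hence $\prod(1-y_i)$ has a positive limit. By (\ref{e:prod}), $\sup_i\rho^{(i)}<\infty$ $\rho$-almost everywhere. On the set where this supremum is at most $A$, the measure $\rho$ is at most $A$ times Lebesgue measure.

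(ii) By Markov's inequality, $\{\rho_i^{(i+1)}>\Lambda_i\rho_i^{(i)}\}$ is one of the sets $B$. So $\Prob[r_i>\Lambda_i]\le\Psi_i(\rho_i)$, and almost surely $r_i\le\Lambda_i$ for large $i$. As $c\sum_{l<i}n_l\le n_i+1$, (\ref{e:prod}) gives $\sup_i\delta_i^{\gamma_c}\rho^{(i)}<\infty$ $\rho$-almost everywhere. We may assume that $\gamma_c<k$. Restrict $\rho$ to a set where this supremum is bounded. A set of diameter $r\in(\delta_{i+1},\delta_i]$ then has mass at most $C\delta_i^{k-\gamma_c}\le Cr^{(k-\gamma_c)/(1+c)}$, and the claim follows. \fin

Let $J_i$ be the set of integers $N$ with $(1-2c^2)n_i<N\le(1-c^2)n_i$.

\begin{lemma}\label{l:lin}
There is $\sigma>0$ such that, for all large $i$, all $N\in J_i$ and all $\nu\le m|_G$,
$$\int_K\overline\Psi_i\big((\phi^{-N}F'(z))_*\nu\big)\,m(dz)\le Cb^{-\sigma n_i}.$$
\end{lemma}

\noindent\textbf{Proof.}
Dilate the measure and the grids by $b^N$. The measure becomes $\mu=(\pm F'(z))_*\nu$, which is supported in a fixed ball. The sides of the grids become
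$$\epsilon=b^N\delta_i\le b^{-c^2n_i},\qquad \epsilon'=b^N\delta_{i+1}\ge C^{-1}b^{-(c+2c^2)n_i}.$$
Let $f$ and $f'$ be the corresponding piecewise constant densities of $\mu$.

(i) The functional is at most $\|f'-f\|_1\le C\|f'-f\|_2$, and $\|f'-f\|_2^2=\|f'\|_2^2-\|f\|_2^2$. The mean of $\|f\|_2^2$ over $\theta$ is $\int|\widehat\mu(\omega)|^2|\widehat\chi(\epsilon\omega)|^2d\omega$, where $\chi$ is the indicator of the unit cube, and similarly for $f'$. Since $|\widehat\chi|\le1$ and $1-|\widehat\chi(\omega)|^2\le C|\omega|^2$, the integrand in the lemma is at most
$$C\Big(\int|\widehat\mu(\omega)|^2\min\{1,\epsilon^2|\omega|^2\}\,d\omega\Big)^{1/2}.$$
Apply the Cauchy--Schwarz inequality in $z$, and Lemma~\ref{l:fourier} on dyadic shells. This gives the bound $C\epsilon^{\min\{|\gamma|,1\}/2}$.

(ii) Each set $B$ meets the support of $f'$ in a volume at most $C/\Lambda_i$. So the functional is at most $C\Lambda_i^{-1/2}\|f'\|_2$. Moreover
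$$\|f'\|_2^2\le\epsilon'^{-k}(\mu\otimes\mu)\{|x-y|_\infty\le\epsilon'\}\le C\int_{|\omega|\le1/\epsilon'}|\widehat\mu|^2 .$$
For the last step, majorize the indicator of $[-1,1]^k$ by an integrable function whose Fourier transform is supported in the unit ball. Lemma~\ref{l:fourier} now gives the bound $C\Lambda_i^{-1/2}\epsilon'^{-\gamma/2}\le Cb^{-c^2n_i/2}$. \fin

We now prove the theorem. Put $S_N=\sum_{j=1}^N\phi^{-j}\xi_j$ and $Z_N=\sum_{j\ge1}\phi^{-j}\xi_{N+j}$, so that $Z=S_N+\phi^{-N}Z_N$. Extend $F$ by zero outside $O$ and let $Y=F(Z)$.

\medskip\noindent
\emph{1) Densities across a cut.} Let $Q_N$ be the law under which $(\xi_j)_{j\le N}$ and $(\xi_j)_{j>N}$ are independent and keep their original laws. Let $g_a^N$ be the density of $\Prob$ with respect to $Q_N$ on $\sigma(\xi_j:N-a<j\le N+a)$. It exists by (\textbf{AC}), and we take it to be the shift of $g_a^0$.

Under $Q_0$ the sequence $(g_a^0)_a$ is a nonnegative martingale. So $\sup_ag_a^0<\infty$ almost surely under $Q_0$, and by (\textbf{AC}) also under $\Prob$. The sequence $(\sqrt{g_a^0})_a$ is a supermartingale, so the numbers $e_a=\E_{Q_0}\sqrt{g_a^0}\in[0,1]$ decrease. Let $a\le a'$, and let $\E_a$ be the conditional expectation under $Q_N$ given the window of half-width $a$. Then
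$$\E_a\Big(\sqrt{g_{a'}^N}-\sqrt{g_a^N}\Big)^2=2\sqrt{g_a^N}\Big(\sqrt{g_a^N}-\E_a\sqrt{g_{a'}^N}\Big),$$
and the last factor is nonnegative. Hence, for every $M$,
\begin{equation}\label{e:tele}
\E_{Q_N}\Big[\Big(\sqrt{g_{a'}^N}-\sqrt{g_a^N}\Big)^2;\ g_a^N\le M\Big]\le2\sqrt M\,(e_a-e_{a'}).
\end{equation}

\noindent
\emph{2) Admissible words.} For $L\in\{G,K\}$ put $\Omega(L,a)=\{Z\in L,\ |Z-S_a|\le b^{-a/2}\}$. Call a word $x$ of length $a$ \emph{$L$-admissible} if
$$\Prob[\Omega(L,a)\mid(\xi_1,\dots,\xi_a)=x]\ge1/2 .$$
For such a word, let $\pi_L(x,\cdot)$ be the law of $Z$ given the word and $\Omega(L,a)$. It is carried by the points of $L$ within $b^{-a/2}$ of $\sum_j\phi^{-j}x_j$, and
\begin{equation}\label{e:dom}
\E\big[\pi_L((\xi_1,\dots,\xi_a),\cdot);\ (\xi_1,\dots,\xi_a)\mbox{ is $L$-admissible}\big]\le2\,m|_L .
\end{equation}
Since $\Prob[|Z_a|>b^{a/2}]\le Cb^{-a}$, the indicator of $\Omega(L,a)$ tends almost surely to that of $\{Z\in L\}$. By dominated convergence for conditional expectations, almost surely on $\{Z\in L\}$ the word $(\xi_1,\dots,\xi_a)$ is $L$-admissible for all large $a$. So we can fix $M$ and $a_0$ such that the event
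$$\Gamma=\Big\{\sup_ag_a^0\le M,\mbox{ and $(\xi_1,\dots,\xi_a)$ is $G$-admissible for all }a\ge a_0\Big\}$$
has positive probability, say $2p$.

\medskip\noindent
\emph{3) Good events.} For large $i$ write $n=n_i$, $a=\lfloor n/4\rfloor$ and $J=J_i$. Call $N\in J$ \emph{good} if $g_a^N\le M$ and $(\xi_{N+1},\dots,\xi_{N+a})$ is $G$-admissible. Let $E_i$ be the intersection of the following three events:

\smallskip
$E_i^1$: the word $(\xi_1,\dots,\xi_a)$ is $K$-admissible;

$E_i^2$: at least $p|J|$ elements of $J$ are good;

$E_i^3$: $g_{2n}^{N'}\le M$ for some $N'\in[a,2a]$.

\smallskip\noindent
By the ergodic theorem applied to $\Gamma$, almost surely $E_i^2$ and $E_i^3$ hold for all large $i$. So does $E_i^1$ on $\{Z\in K\}$. Fix a large $i_0$ and put $H_i=E_{i_0}\cap\dots\cap E_i$. As $i_0$ varies, the events $H=\bigcap_iH_i$ cover $\{Z\in K\}$ up to a null set. It therefore suffices to check the hypothesis of Lemma~\ref{l:kak}. In case (ii) we then let $c\to0$ and $t\to D$.

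The event $E_i$ depends only on the $\xi_j$ with $|j|\le3n_i$. Fix $q$ such that $3n_{i-q}\le\lfloor n_i/4\rfloor$ for large $i$. Then $\psi=\one_{H_{i-q}\cap E_i^1}$ depends only on the $\xi_j$ with $|j|\le a$. Because the $H_i$ decrease, the numbers $\epsilon_i=\Prob[H_{i-q}\setminus H_i]$ are summable.

If $E_i^2$ holds and $N$ is good, let $w_N$ be the inverse of the number of good elements of $J$. Otherwise put $w_N=0$. These weights depend only on the $\xi_j$ with $2a<j\le2n$, and
\begin{equation}\label{e:w}
w_N\le\frac{\one\{N\mbox{ is good}\}}{p|J|},\qquad \one_{H_i}\le\sum_{N\in J}\psi w_N\le\one_{H_{i-q}} .
\end{equation}

\noindent
\emph{4) Linearization.} Given the sequence $\xi$, and when the words are admissible, draw independently $\widetilde S$ from $\pi_K((\xi_1,\dots,\xi_a),\cdot)$ and $\widetilde Z_N$ from $\pi_G((\xi_{N+1},\dots,\xi_{N+a}),\cdot)$. Put
$$Y_N=F(S_N)+\phi^{-N}F'(\widetilde S)\widetilde Z_N,\qquad
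\rho_i'=\sum_{N\in J}\E[\psi w_N;\ Y_N\in\cdot\,].$$
Outside an event of probability at most $Cnb^{-a}$, we have $|Z_j|\le b^{a/2}$ for $0\le j\le2n$. If moreover $\psi w_N>0$, then $|Z-\widetilde S|\le2b^{-a/2}$ and $|Z_N-\widetilde Z_N|\le2b^{-a/2}$, with $\widetilde S\in K$ and $\widetilde Z_N\in G$. For large $i$, Taylor's formula then gives
$$|Y-Y_N|\le Cb^{-N-a/2}\le Cb^{-n/20}\delta_{i+1}.$$
Two points this close are separated by $\mathcal D_{i+1}$ only for a set of $\theta$ of measure at most $Cb^{-n/20}$. By (\ref{e:w}) and (\ref{e:stab}),
\begin{equation}\label{e:one}
\overline\Psi_i(\rho_i)\le2\overline\Psi_i(\rho_i')+C\big(\epsilon_i+b^{-n/20}\big).
\end{equation}

\noindent
\emph{5) Forgetting the remote dependence.} The term of index $N$ in $\rho_i'$ involves only the $\xi_j$ with $N-2n<j\le N+2n$. So it equals $\E_{Q_N}[g_{2n}^N\psi w_N;Y_N\in\cdot\,]$. Define
$$\rho_i''=\sum_{N\in J}\E_{Q_N}[g_a^N\psi w_N;\ Y_N\in\cdot\,].$$
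By the contraction property of $h$, together with (\ref{e:w}) and (\ref{e:tele}),
\begin{equation}\label{e:two}
h^2(\rho_i',\rho_i'')\le\sum_{N\in J}\E_{Q_N}\Big[w_N\Big(\sqrt{g_{2n}^N}-\sqrt{g_a^N}\Big)^2\Big]\le\frac{2\sqrt M}{p}\,(e_a-e_{2n}).
\end{equation}
The right side is summable in $i$, because $(e_a)$ is monotone and bounded and the intervals $[\lfloor n_i/4\rfloor,2n_i]$ have bounded overlap. This is why no mixing rate is needed.

\medskip\noindent
\emph{6) Averaging over the direction.} Keep $(\xi_j)_{j\le N}$ fixed and integrate $g_a^Nw_N\one\{\widetilde Z_N\in\cdot\}$ over $(\xi_j)_{j>N}$ and $\widetilde Z_N$ under $Q_N$. This defines a random measure $\nu_N$, which depends only on the $\xi_j$ with $2a<j\le N$. By (\ref{e:dom}) and (\ref{e:w}),
$$\nu_N\le\frac{2M}{p|J|}\,m|_G .$$
Put $\mu_N=(\phi^{-N}F'(\widetilde S))_*\nu_N$. The term of index $N$ in $\rho_i''$ is the expectation of $\psi$ times the translate of $\mu_N$ by $F(S_N)$. This expectation may be taken under $\Prob$, which agrees with $Q_N$ on $(\xi_j)_{j\le N}$. By convexity and translation invariance,
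$$\overline\Psi_i(\rho_i'')\le\sum_{N\in J}\E\big[\psi\,\overline\Psi_i(\mu_N)\big].$$
Since $\overline\Psi_i(\mu_N)\le C/|J|$, the event $H_{i-q}\setminus H_i$ contributes at most $C\epsilon_i$ to this sum. On $H_i$ the event $E_i^3$ holds, so $H_i$ contributes at most
$$M\sum_{N\in J}\sum_{N'=a}^{2a}\E_{Q_{N'}}\big[\overline\Psi_i(\mu_N);\ E_i^1\big].$$
Under $Q_{N'}$, the measure $\nu_N$ is independent of $(\xi_1,\dots,\xi_a,\widetilde S)$. By (\ref{e:dom}), the law of $\widetilde S$ on $E_i^1$ is at most $2m|_K$. Lemma~\ref{l:lin} and homogeneity therefore give
\begin{equation}\label{e:three}
\overline\Psi_i(\rho_i'')\le C\epsilon_i+Cnb^{-\sigma n}.
\end{equation}
Combining (\ref{e:one}), (\ref{e:two}) and (\ref{e:three}) by means of (\ref{e:stab}), we obtain $\sum_i\overline\Psi_i(\rho_i)<\infty$. \fin

\subsubsection*{Proof of Proposition~\ref{p:radial}}

Apply Theorem~\ref{th:gen}(ii) to the identity map with $\kappa=0$. It shows that $m$ vanishes on sets of dimension smaller than $D$, and in particular on $\{x\}$. So it suffices to work on each set $O_l=\{z:z_l\ne x_l\}$ of positive measure. There, consider
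$$F_l(z)=\Big(\frac{z_j-x_j}{z_l-x_l}\Big)_{j\ne l}\in\R^{d-1}.$$
This map is a smooth chart for the line $\R(z-x)$. Let $s$ be the infimum of the dimensions of the sets charged by the image of $m|_{O_l}$ under $F_l$. Theorem~\ref{th:gen}(ii) with $\kappa=0$ gives $s\ge D-1$. For $0<s'<s$, the measure $m|_{O_l}$ is carried by countably many compact sets $K\subset O_l$ with the following property: the points $z\in K$ whose direction lies in any given spherical cap of radius $r$ have mass at most $C_Kr^{s'}$.

(a) Here $s>d-2$. For $F_l$ we have $V(z)=(z-x)^\perp$. The condition $\dist(e,V(z))\le r$ confines the direction of $z-x$ to a band that is covered by $Cr^{-(d-2)}$ caps of radius $r$. So (\textbf{T}$_\kappa$) holds whenever $0\le\kappa<s-d+2$. Suppose that $D+\kappa\le d$ for all these $\kappa$. Then Theorem~\ref{th:gen}(ii) gives
$$s\ge(d-1)+D+(s-d+2)-d=s+D-(d-1)>s,$$
which is absurd. Hence Theorem~\ref{th:gen}(i) applies, and (a) follows.

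(b) For $F(z)=|z-x|^2$ on $O_l$ we have $V(z)=\R(z-x)$, so (\textbf{T}$_\kappa$) holds for $0\le\kappa<s$. It remains to check that $D+s>d$. If $D>(d+1)/2$, this follows from $s\ge D-1$. If $D>d-1$, then $s=d-1$ by (a), and $D>1$. \fin

\subsubsection*{Proof of Theorems~\ref{th:lse} and~\ref{th:wald}}

We have $(\zeta,T\eta)=\sum_{j\ge1}\phi^{-j}\xi_j$, where $\xi_j$ is a fixed linear function of $(\bu_{j-1},\bu'_{-j})$. Condition (\textbf{AC}) is preserved by time reversal, by independent products and by maps applied term by term. So is mixing in the sense of ergodic theory, which follows from (\textbf{M}) and implies ergodicity. Hence Section~\ref{s:gen} applies to $(\zeta,T\eta)$, and likewise to $\zeta^*$.

The densities are given by Proposition~\ref{p:radial}(a) with $d=k+1$ and $x=(-X_0,0)$, and by Proposition~\ref{p:radial}(b) with $d=P$ and $x=0$. The statements of singularity hold because locally Lipschitz maps do not increase Hausdorff dimension. \fin

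\subsubsection*{Proof of Theorem~\ref{th:counter}}

We construct the blocks $\bu_t\in\{-1,0,1\}^2$ by successive sparse modifications of an independent uniform sequence $\xi^0$. Write every integer in balanced ternary form, $y=\sum_{s\ge0}d_s(y)3^s$ with $d_s(y)\in\{-1,0,1\}$. The digit $d_s(y)$ depends only on $y$ modulo $3^{s+1}$, and $\{d_s=0\}$ is an interval of $\Z/3^{s+1}\Z$.

\medskip\noindent
\emph{One modification.} Let $\xi$ be the current sequence and $\ell$ a large integer. At each time, independently of everything else, we put a \emph{start mark} with probability $\ell^{-6}$, put a \emph{check mark} with probability $\ell^{-4}$, and draw an auxiliary uniform variable for the random choices below. These are the new inputs.

Call $t$ a \emph{check time} if $(t-\ell,t]$ contains a check mark. Let $\tau(t)$ be the last start mark up to time $t$, and put $o(t)=\tau(t)+\ell^5$ and $s(t)=t-o(t)$. Writing $v_t=\sum_{j=0}^{s(t)}3^j\xi'_{o(t)+j}\in\Z^2$, we define $\xi'$ recursively:
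\begin{itemize}
\item if $s(t)<0$, then $\xi_t'=0$;
\item if $s(t)=0$, then $\xi_t'$ is uniform on $\{(\pm1,0),(0,\pm1)\}$;
\item if $0<s(t)\le\ell^7$ and $t$ is a check time, then $\xi_t'$ is uniform among the values for which $d_{s(t)}(|v_t|^2)=0$;
\item otherwise $\xi_t'=\xi_t$.
\end{itemize}
In the third case exactly three of the nine values are allowed, because for $s=s(t)\ge1$
$$|v_t|^2\equiv|v_{t-1}|^2+2\cdot3^s\,\xi'_{o(t)}\cdot\xi_t'\pmod{3^{s+1}}.$$
This congruence also shows that the digits of lower rank do not change from $|v_{t-1}|^2$ to $|v_t|^2$.

In the first three cases we say that $t$ is \emph{touched}. This event depends only on the marks and has probability at most $3/\ell$. We use parameters $\ell_1<\ell_2<\cdots$ with $\sum_i3/\ell_i\le\min\{\varepsilon/4,1/10\}$. After finitely many modifications there is an $L$ such that $\xi_t$, and the event that $t$ has been touched, depend only on the inputs at times in $(t-L,t]$. Here $\xi^0$ counts as an input. In particular $\xi$ is stationary and finitely dependent.

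\begin{lemma}\label{l:mix}
For such a fixed sequence $\xi$, we have $\alpha_{\xi'}(g)\le\alpha_\xi(g)+o(1)$ as $\ell\to\infty$, uniformly in $g\ge1$.
\end{lemma}

\noindent\textbf{Proof.}
Let $\tau^+$ be the first start mark after time 0. Define $\xi_t''$ for $t>0$ as follows. For $t<\tau^+$, it is a fresh uniform element of $\{-1,0,1\}^2$ if $(t-\ell,t]\cap(0,\infty)$ contains a check mark, and it is $\xi_t$ otherwise. For $t\ge\tau^+$, put $\xi_t''=\xi_t'$. Thus $\xi''$ is a function of $(\xi_t)_{t>0}$ and of the new inputs at positive times. We claim that
\begin{equation}\label{e:cut}
\Prob[A,\ (\xi_t')_{t>0}\in B]-\Prob[A,\ \xi''\in B]\longrightarrow0,
\end{equation}
uniformly over Borel sets $B$ and over events $A$ determined by the inputs up to time 0.

The claim implies the lemma. Indeed, let $A\in\sigma(\xi_t':t\le1-g)$ and integrate out the new inputs. The covariance of $A$ and $\{\xi''\in B\}$ becomes that of two $[0,1]$-valued functions of $(\xi_t)_{t\le1-g}$ and $(\xi_t)_{t\ge1}$. Its modulus is at most $\alpha_\xi(g)$.

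\smallskip\noindent
1) Put $n=s(0)+1$, and let $N(r)$ be the number of check times in $(0,r]$. With probability tending to 1, the marks have the following properties:
\begin{itemize}
\item[(a)] $n\ge\ell^5$ and $s(\tau^+-1)\le\ell^7$;
\item[(b)] $N(r)\le r\ell^{-5/2}$ for all $r\ge1$;
\item[(c)] in every interval of $[-\ell^7,\ell^7]$ with at least $\ell^2$ points, at most one fifth of the times are check times or were touched at an earlier stage.
\end{itemize}
Property (a) holds because $-\tau(0)$ and $\tau^+$ are geometric with mean of order $\ell^6$. Property (b) follows from the maximal ergodic inequality, since check times have density at most $\ell^{-3}$. For (c), take $\ell\ge L$ large. The indicators to be counted have mean at most $1/9$ and are independent along each residue class modulo $\ell$. By Hoeffding's inequality, each interval fails with probability at most $\ell e^{-\ell/C}$.

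Condition on the marks of all stages so far, assumed to satisfy (a)--(c), and on all inputs at times in $(-L,0]$. Then $(\one_A,v_0)$ is a function of the inputs up to time $-L$, and $\xi''$ is a function of the inputs at positive times. So they are independent.

\smallskip\noindent
2) Put $w_r=\sum_{j=1}^r3^{j-1}\xi_j''$. Given the past inputs, the law of $(\xi_t')_{t>0}$ has, with respect to that of $\xi''$, the density
$$\prod_r3\cdot\one\big\{d_{n+r-1}(|v_0+3^nw_r|^2)=0\big\},$$
where $r$ runs over the check times in $(0,\tau^+)$. By telescoping, this density minus 1 equals $\sum_rf_r(|v_0+3^nw_r|^2)$, with
$$f_r=\big(3\cdot\one\{d_{n+r-1}=0\}-1\big)\prod_{r'<r}3\cdot\one\{d_{n+r'-1}=0\}.$$
The function $f_r$ is defined on $\Z/3^{n+r}\Z$ and sums to zero on each class modulo $3^{n+r-1}$. So it is a combination of the characters $y\mapsto\exp(2\pi ihy/3^{n+r})$ with $3\nmid h$.

Put $R=\min\{r,n\}$. By (a) and (b), we have $R\ge\ell^2$, $r\le\ell^2R$ and $N(r)\le R\ell^{-1/2}$. The Fourier coefficients of an interval of a cyclic group have an absolute sum of at most logarithmic size in the order of the group, and this norm is submultiplicative. Hence, for large $\ell$, the coefficients of $f_r$ have absolute sum at most
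$$(C\ell^7)^{N(r)}\le3^{R/10}.$$

\noindent
3) Fix $r$ and $h$, and condition further on the inputs at times $1,\dots,r-R$. Write $w_r=w'+3^{r-R}w''$, where $w'$ is now fixed and $w''$ has the digits $\xi''_{r-R+1},\dots,\xi_r''$. Expand $|v_0+3^nw_r|^2$. The product of $\one_A\one_B(\xi'')$ with the character then takes the form
$$\Phi_1\Phi_2\exp\big(4\pi ih\,v_0\cdot w''/3^R\big),\qquad|\Phi_1|,|\Phi_2|\le1,$$
where $(\Phi_1,v_0)$ and $(\Phi_2,w'')$ are independent.

The exponential defines a Fourier matrix on $(\Z/3^R\Z)^2$, whose operator norm is $3^R$. So the expectation has modulus at most $3^R\sqrt{p_1p_2}$, where $p_1$ and $p_2$ are the largest atoms of $v_0$ and $w''$ modulo $3^R$. This is the classical inner product bound (see Chor and Goldreich 1988).

Each of these residues determines $R$ consecutive terms of the sequence. By (c), at least $4R/5-L-1$ of them are original terms $\xi_t^0$, independent of everything we have conditioned on. Thus $p_1,p_2\le9^{L+1-4R/5}$, and the expectation has modulus at most $9^{L+1}3^{-3R/5}$. Summing over $h$ and over at most $\ell^7$ values of $r$, we bound the conditional difference in (\ref{e:cut}) by $9^{L+1}\ell^73^{-\ell^2/2}$, which tends to 0. \fin

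Let $\mathcal N_\ell$ be the set of $y\in[0,1]$ such that $\dist(3^qy,\Z)\le3^{-\ell}$ for some integer $q\in[1,2\ell^7]$. Its Lebesgue measure is at most $4\ell^73^{-\ell}$.

\begin{lemma}\label{l:sing}
With probability tending to $1$ as $\ell\to\infty$, the following holds. For every sequence $(x_t)$ in $\{-1,0,1\}^2$ that agrees with $\xi'$ on $[-2\ell^7,0]$, the point $z=\sum_{j\ge0}3^{-j-1}x_{-j}$ satisfies $|z|^2\in\mathcal N_\ell$.
\end{lemma}

\noindent\textbf{Proof.}
With probability tending to 1, $s=s(0)$ lies in $[\ell^5,\ell^7]$ and there is a check mark $t_1\in[-\ell^5/2,-\ell]$. Put $s'=s(t_1)+\ell$, so that $0\le s-s'\le\ell^5/2$. The digits of $|v_0|^2$ of ranks $s'-\ell,\dots,s'-1$ vanish. Therefore
$$\dist(3^{-s'}|v_0|^2,\Z)\le3^{-\ell}/2 .$$
The $\ell^5$ terms that precede time $o(0)$ are zero. So $3^{s+1}z=v_0+e$, with $|e|_\infty\le3^{-\ell^5}/2$ and $|v_0|_\infty\le3^{s+1}/2$. For large $\ell$ this gives
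$$\big|3^{2s+2-s'}|z|^2-3^{-s'}|v_0|^2\big|\le3^{s+2-s'-\ell^5}\le3^{-\ell}/2 .$$
Take $q=2s+2-s'$. \fin

\noindent\emph{End of the proof.}
Let $\xi^i$ be the sequence obtained after $i$ modifications. Choose the $\ell_i$ increasing so fast that the error in Lemma~\ref{l:mix} at stage $i$ is at most $2^{-i}$, and that $\ell_i^7\sum_{l>i}1/\ell_l\to0$. Almost surely each time is touched finitely often, so $\bu_t=\lim_i\xi_t^i$ exists and is stationary. Its law is invariant under the symmetries of the square. Hence the innovation is centered, with the same variance in both seasons.

Strong mixing coefficients are suprema over cylinder events, so
$$\alpha_{\bu}(g)\le\liminf_l\alpha_{\xi^l}(g)\le\alpha_{\xi^i}(g)+2^{-i}\qquad\mbox{for every }i.$$
Since $\xi^i$ is finitely dependent, (\textbf{M}) follows.

The vector $\zeta^*$ has the law of $z=\sum_{j\ge0}3^{-j-1}\bu_{-j}$. With probability tending to 1, $\bu$ agrees with $\xi^i$ on $[-2\ell_i^7,0]$. By Lemma~\ref{l:sing}, $\Prob[|z|^2\in\mathcal N_{\ell_i}]\to1$, while the Lebesgue measure of $\mathcal N_{\ell_i}$ tends to 0. So $W=8|\zeta^*|^2$ is singular.

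Finally, condition on all the marks. By the ergodic theorem, for large $n$ at least $(1-\varepsilon/2)n$ times in $(-n,0]$ are never touched, and $\bu_t=\xi_t^0$ at these times. A ball of radius $3^{-n}$ is compatible with a bounded number of words $(\bu_{-n+1},\dots,\bu_0)$. So it contains $z$ with conditional probability at most $C\,3^{-(2-\varepsilon)n}$. The conditional law of $z$ therefore vanishes on all sets of dimension smaller than $2-\varepsilon$, and so does its law. \fin

\end{document}
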